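# Privacy Mechanism Design With Separately Protected Private Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A disclosure problem is studied in which an agent observes useful data $Y$ and private data $X=(X_1,\dots,X_k)$. The released data $U$ should be informative about $Y$ and independent of each $X_i$ separately. For $k=1$, the Strong Functional Representation Lemma solves this problem up to a logarithmic term.

We prove such a lemma for $k=2$. The least possible $H(Y|U)$ equals an explicit functional $J$ up to $\log(J+1)+\log(H(X)+1)+O(1)$, and both logarithms are necessary. For general $k$, we show that the worst-case excess over $J$ is governed, from above and from below, by the best $k$-query approximate locally decodable code over the reals. No logarithmic bound holds for $k\ge4$. For memoryless sources this obstruction disappears: for every $k$, the optimal utility per letter with exactly zero leakage is $\min_iH(Y|X_i)$.

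## I. Introduction

Throughout, the random variable (RV) $Y$ is the useful data, $X=(X_1,\dots,X_k)$ is the private data, and $U$ is what an agent releases after seeing both. The parts $X_i$ may be the records of different people, or the views of different coalitions, and they may be arbitrarily dependent. The agent maximizes $I(Y;U)$ subject to $I(U;X_i)\le\epsilon$ for each $i$.

Most earlier work treats a single secret. In [1], perfect privacy is reduced to a linear program. In [2], the Functional Representation Lemma is used to design mechanisms that have access to the secret. In [3], the Strong Functional Representation Lemma (SFRL) is proved, which shows that perfect privacy costs $I(X;Y)$ plus a logarithmic term. In [4], this cost is located within one nat, and in [5] the optimal constant in the SFRL is found. In [6], both lemmas are extended to positive leakage.

Our starting point is [7], where Zamani, Oechtering and Skoglund improve the bounds of [6] by separating $X$ into two parts and treating them differently. In [8], the two parts receive different priorities. Both papers constrain the joint leakage $I(U;X_1,X_2)$, which limits the utility to $H(Y|X)+\epsilon$. Here the constraint itself is separated. This criterion was studied as *perfect sample privacy* in [9], for an agent who observes only $X$. That paper gives a linear program, an upper bound, and asymptotic results for many samples. To our knowledge, no general lower bound matching its upper bound was known. For Kolmogorov complexity, a theorem with two conditions is proved in [10], but it holds with logarithmic precision and says nothing about exact independence.

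The present work has three results.

1. Theorem 1 is an SFRL for two secrets. Its error term is optimal up to an additive constant, for every leakage $0\le\epsilon\le1$.
2. Theorem 2 shows that the corresponding question for $k$ secrets is equivalent to a question about $k$-query locally decodable codes. The lemma fails for $k\ge4$. The case $k=3$ is reduced to the coding question and is not decided.
3. Theorem 3 gives the single-letter capacity for every finite source and every $k$, including at exactly zero leakage.

Several tools are borrowed. Repeated random halving is standard in sparsification [11]. Smooth codes come from [12], and approximate real codes from [13]. Matrix methods for two-query codes appear in [14] and [13], and the latter also passes to complex exponentials. A link between the failure of random sampling and locally decodable codes was found in [15] for a different problem.

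## II. System Model and Problem Formulation

All alphabets are finite, symbols of probability zero are removed, and logarithms are natural. We write $P=P_{XY}$, $\mu_i=P_{X_i}$ and $[m]=\{1,\dots,m\}$. The vectors $e_y$ form the standard basis, and $\|\cdot\|$ is the Euclidean or operator norm. The design problem and its equivocation form are

$$h^{\rm s}_\epsilon(P)=\sup_{P_{U|XY}:\ I(U;X_i)\le\epsilon\ \forall i}I(Y;U),\qquad \ell_\epsilon(P)=H(Y)-h^{\rm s}_\epsilon(P).$$

Thus $\ell_\epsilon$ is the infimum of $H(Y|U)$. Since $I(Y;U)\le I(X_i;U)+H(Y|X_i)$,

$$h^{\rm s}_\epsilon(P)\le\min_iH(Y|X_i)+\epsilon. \tag{1}$$

The role of mutual information will be played by

$$J=\mathbb E\log r,\qquad r=\max\{1,r_1,\dots,r_k\},\qquad r_i=\frac{P_{X_i|Y}(X_i|Y)}{\mu_i(X_i)}.$$

A scalar or vector function is *additive* if it has the form $v(x)=\sum_if_i(x_i)$. If $U$ is independent of each $X_i$, then

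$$\mathbb E[v(X)|U]=\mathbb E\,v(X)\quad\text{for every additive }v. \tag{2}$$

**Example 1.** Let $B$ be uniform on $[m]$, and draw an independent uniform string in $\{0,1\}^m$. Let $A_1$ and $A_2$ be this string with coordinate $B$ set to $0$ and to $1$, respectively. Take $(X_1,X_2,Y)=(A_1,A_2,B)$.

Since $P_{A_i|B}\le2^{1-m}$, we have $\mathbb Er_i\le2$. Hence $I(X_i;Y)\le\log2$ and $J\le\log5$. However, $e_Y=X_2-X_1$ is additive, so (2) gives $h^{\rm s}_0=0$. Each secret carries at most one bit about $Y$, and yet nothing about $Y$ can be released.

## III. Main Results

We first recall two known results.

**Lemma 1** (SFRL [3, Theorem 1]). *For any pair $(X,Y)$ there is a finite RV $U$, independent of $X$, with $H(Y|X,U)=0$ and $H(Y|U)\le I(X;Y)+\log(I(X;Y)+1)+4$.*

**Lemma 2** (see [16, Corollary 3.3 and Lemma 4.3]). *For real symmetric matrices $D,S_z$ and independent uniform signs $\xi_z$,*
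$$\mathbb E\operatorname{tr}\exp\Big(D+\sum_z\xi_zS_z\Big)\le\operatorname{tr}\exp\Big(D+\tfrac12\sum_zS_z^2\Big).$$

We also use two elementary facts. The negative part of an information density has mean at most $1/e$, because $\log t\le t/e$. Also, for $g\ge0$, Jensen's inequality gives

$$H(Z|U)\le\mathbb E\log\frac1{g(Z,U)}+\log\mathbb E\sum_zg(z,U). \tag{3}$$

Let $T=\lceil\log r\rceil$, and call $Z=(Y,T)$ the *label*. For $z=(y,t)$ put $w(z)=e^tP_Y(y)$. If $P(x_i,z)>0$, then $P(x_i,y)\le e^tP_Y(y)\mu_i(x_i)$. Therefore

$$P(x_i,z)\le w(z)\mu_i(x_i)\quad\text{for all }i,x_i,z. \tag{4}$$

A nonnegative integer RV satisfies $H(T)\le\log(\mathbb ET+1)+1$, and $\mathbb ET\le J+1$. Hence

$$K:=\mathbb E\log\frac{w(Z)}{P_Z(Z)}=\mathbb ET+H(T|Y)\le J+\log(J+1)+3. \tag{5}$$

**Lemma 3.** *For every $k$ and $\epsilon\ge0$, we have $\ell_\epsilon\ge J-k(\epsilon+1/e)-\log(k+1)$. For $0<\epsilon\le1$, we have $\ell_\epsilon\le K+\log(2/\epsilon)$.*

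*Proof.* For a feasible $U$, put
$$a_i=\frac{P(X_i|U)}{\mu_i(X_i)},\qquad b_i=\frac{P(Y|U)P(X_i|Y)}{P(X_i|U)}.$$
Then $\mathbb Eb_i\le1$, since $P(x_i,y|u)\le P(x_i|u)$. Also $\mathbb E\log\max\{1,a_i\}\le\epsilon+1/e$. The first claim follows by taking expected logarithms in
$$P(Y|U)\,r\le\Big(1+\sum_ib_i\Big)\prod_i\max\{1,a_i\}.$$

For the second claim, put $s_z=\min\{1,w(z)/\epsilon\}$. Draw a set that contains each label $z$ independently with probability $s_z$, and let $\nu$ be its law. Release its union $U$ with $\{Z\}$. Then $P(u|x_i)=\nu(u)\sum_{z\in u}P(z|x_i)/s_z$, so (4) gives
$$\chi^2(P_{U|x_i}\|\nu)=\sum_zP(z|x_i)^2\,\frac{1-s_z}{s_z}\le\epsilon.$$
Thus $I(U;X_i)\le\epsilon$. Apply (3) with $g(z,u)=\mathbf 1\{z\in u\}P_Z(z)/s_z$. Since $P_Z(z)\le s_z$, we have $\mathbb E\sum_zg(z,U)\le2$. Hence $H(Y|U)\le H(Z|U)\le K+\log(2/\epsilon)$. ∎

This bound diverges as $\epsilon\to0$. To reach zero leakage, we halve the set of possible labels repeatedly while preserving every marginal $\mu_i$. The following quantity measures the mass that cannot be moved in one such step.

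Call a nonnegative measure $Q$ on pairs $(x,z)$ *$\eta$-spread* if its marginals satisfy $Q(x_i)\le\mu_i(x_i)$ and $Q(x_i,z)\le\eta\mu_i(x_i)$ for all $i,x_i,z$. With independent uniform signs $\xi=(\xi_z)$, define its *defect* $\delta(Q)$ by

$$\delta(Q,\xi)=\max_{v\text{ additive}}\int\big(1-|\xi_z-v(x)|\big)\,dQ,\qquad\delta(Q)=\mathbb E\,\delta(Q,\xi).$$

**Lemma 4** (Halving). *Let $C\ge1$. Suppose that, for each $j\ge1$, every $(2^{-j}/C)$-spread measure has defect at most $\delta_j$. Then*
$$\ell_0\le K+\log(4C)+2\sum_{j\ge1}j\delta_j.$$

*Proof.* **One step.** By $L^1$–$L^\infty$ duality, for each $Q$ and $\xi$ there is a function $\phi_\xi(x,z)$ with $|\phi_\xi|\le1$ such that $\int\phi_\xi v\,dQ=0$ for every additive $v$ and
$$\int(1-\xi_z\phi_\xi)\,dQ=\delta(Q,\xi).$$
Choose these functions so that $\phi_{-\xi}=-\phi_\xi$. The measure $(1+\phi_\xi)Q$ is nonnegative, has the same $X_i$-marginals as $Q$, and averages to $Q$ over $\xi$. Its mass on $\{\xi_z=-1\}$ is at most $\delta(Q,\xi)$.

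**The mechanism.** Put $n_z=\max\{0,\lfloor-\log_2(Cw(z))\rfloor\}$ and $n=\max_zn_z$. Start from $R_n=P_{XZ}$ and run rounds $j=n,\dots,1$. In round $j$, let $Q_j$ be the restriction of $R_j$ to the labels with $n_z\ge j$. Draw fresh signs $\xi^j$ and apply the step above to $Q_j$. Set aside the part $F_j$ of the result on $\{\xi^j_z=-1\}$. The remaining part, together with $R_j-Q_j$, is $R_{j-1}$. Finally put $F_0=R_0$.

The total measure keeps the marginals $\mu_i$ throughout. By induction,
$$R_j(x,z)\le\theta_j(z)P(x,z),\qquad\theta_j(z)=\prod_{j<l\le n_z}(1+\xi^l_z).$$
If $n_z\ge j\ge1$, then $\theta_j(z)w(z)\le2^{n_z-j}w(z)\le2^{-j}/C$. By (4), $Q_j$ is therefore $(2^{-j}/C)$-spread, and the expected mass of $F_j$ is at most $\delta_j$.

Let $U$ be the collection of all the signs. Given $U$, let $(X,Z,S)=(x,z,j)$ with probability $F_j(x,z)$. Each step preserves the mean, so $(X,Z)$ has law $P_{XZ}$. This defines a mechanism $P_{U|XY}$. Given any value of $U$, the law of $X_i$ is $\mu_i$, so the leakage is zero.

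**The equivocation.** Put $g(z,U)=P_Z(z)\sum_{j=0}^n2^{-j}\theta_j(z)$. Since $\mathbb E\theta_j(z)=1$, we have $\mathbb E\sum_zg(z,U)\le2$. On the event $S=j$, the number $\theta_j(Z)$ is nonzero and hence at least $2^{n_Z-j}$. As $2^{-n_z}\le2Cw(z)$,
$$g(Z,U)\ge4^{-S}\frac{P_Z(Z)}{2Cw(Z)}.$$
Now (3) gives $H(Z|U)\le K+\log(4C)+(\log4)\,\mathbb ES$, and $\mathbb ES\le\sum_jj\delta_j$. ∎

**Lemma 5.** *If $k=2$ and $Q$ is $\eta$-spread, then $\delta(Q)\le\sqrt{2\eta(H(X)+1)}$.*

*Proof.* The triangle wave
$$\tau(t)=\frac8{\pi^2}\sum_{l=1,3,5,\dots}\frac{(-1)^{(l-1)/2}}{l^2}\sin\frac{\pi lt}2$$
is 1-Lipschitz and satisfies $\tau(\pm1)=\pm1$. Therefore

$$1-|\xi_z-v|\le\xi_z\tau(v). \tag{6}$$

Its coefficients have absolute sum one, and the exponential of an additive function is a product. Hence
$$\delta(Q,\xi)\le\max_{\alpha,\beta}\operatorname{Re}\int\xi_z\,\alpha(x_1)\beta(x_2)\,dQ,$$
where $\alpha,\beta$ range over complex functions of modulus one.

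Let $\nu=(\mu_1/2,\mu_2/2)$, a distribution on the disjoint union of the two alphabets. Then $H(\nu)\le H(X)+1$. Let $S_z$ be the symmetric matrix on this union whose $(x_1,x_2)$ entry is $Q(x_1,x_2,z)/\sqrt{\mu_1(x_1)\mu_2(x_2)}$ and whose diagonal blocks vanish. Entrywise,
$$S_z\sqrt\nu\le\eta\sqrt\nu,\qquad\sum_zS_z\sqrt\nu\le\sqrt\nu.$$
Thus $\sum_zS_z^2\sqrt\nu\le\eta\sqrt\nu$, and the Schur test gives $\|\sum_zS_z^2\|\le\eta$.

Put $S_\xi=\sum_z\xi_zS_z$ and $D=\operatorname{diag}(\log\nu)$. For the unit vector $\psi=(\bar\alpha\sqrt{\mu_1/2},\beta\sqrt{\mu_2/2})$, the real part above equals $\psi^*S_\xi\psi$, while $\psi^*D\psi=-H(\nu)$. So for every $\lambda>0$,
$$\lambda\,\delta(Q,\xi)-H(\nu)\le\log\operatorname{tr}\exp(D+\lambda S_\xi).$$
By Jensen's inequality and Lemma 2, the right side has mean at most $\lambda^2\eta/2$. Optimizing over $\lambda$ finishes the proof. ∎

**Theorem 1** (SFRL for two secrets). *For $k=2$, every source and every $0\le\epsilon\le1$,*

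$$J-4\ \le\ \ell_\epsilon\ \le\ J+\log(J+1)+\log\min\{H(X)+1,\ 1/\epsilon\}+12. \tag{7}$$

*The upper bound is achieved with $H(Y|X,U)=0$. Moreover, for all integers $M\ge3$ and $m\ge1$ there is a source with $J\le\log(5M)$ and $H(X)\le\log M+2m$ for which*

$$\ell_\epsilon\ge J+\log\log M+\log m-10\qquad\text{whenever }\epsilon\le1/m. \tag{8}$$

*Proof.* The lower bound in (7) and the upper bound with $1/\epsilon$ follow from Lemma 3 and (5).

For the other upper bound take $C=128(H(X)+1)$. Lemma 5 allows $\delta_j=2^{-j/2}/8$, and $\sum_jj2^{-j/2}<8.3$. Lemma 4 then gives $\ell_\epsilon\le\ell_0\le K+\log(H(X)+1)+9$, and (5) applies.

To obtain $H(Y|X,U)=0$, apply Lemma 1 to the pair $((X,U),Y)$ and append the resulting RV to $U$. It is independent of $(X,U)$, so no leakage changes. The sources in (8) are constructed in Appendix A. ∎

**Remark 1.** Take $m\ge\log M$ when $\epsilon=0$, and $m=\lfloor1/\epsilon\rfloor$ otherwise. Then (8) meets (7) up to an absolute constant. So both logarithms are needed at the same time, each with coefficient one.

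**Corollary 1.** *Let $k=2$. Put $V=\operatorname{Var}\log(r_1/r_2)$ if $I(X_1;Y)=I(X_2;Y)$, and $V=0$ otherwise. For $n$ independent copies, with secrets $X_1^n$ and $X_2^n$,*
$$h_0^{\rm s}(P^n)=n\min_iH(Y|X_i)-\sqrt{nV/(2\pi)}+O(\log n).$$

*Proof.* Let $W_i$ be the information density of $(X_i^n,Y^n)$. Then
$$J(P^n)=\tfrac12\mathbb E(W_1+W_2)+\tfrac12\mathbb E|W_1-W_2|+O(1).$$
If the means agree, $\mathbb E|W_1-W_2|=\sqrt{2nV/\pi}+O(1)$ by the $L^1$ Berry–Esseen theorem. Otherwise it equals $|\mathbb E(W_1-W_2)|+o(1)$ by Hoeffding's inequality. Apply (7). ∎

We next turn to more secrets. A *$k$-query code* of size $N$, dimension $m$ and smoothness $s$ consists of an additive map $G:[N]^k\to\mathbb R^m$ and distributions $q_1,\dots,q_m$ on $[N]^k$ such that:

- each of the $k$ marginals of each $q_z$ is at most $s/N$ pointwise;
- $G_z(a)\ge1$ and $\|G(a)\|\le3$ whenever $q_z(a)>0$.

To interpret this, write $G(a)=\sum_if_i(a_i)$. A message $\xi\in\mathbb R^m$ is stored as the $kN$ numbers $\langle f_i(a_i),\xi\rangle$. To decode coordinate $z$, one adds $k$ of them, at positions drawn from $q_z$. Exact decoding is the case $G(a)=e_z$. This is a smooth version, with unit coefficients, of the approximate locally decodable codes of [13].

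Define
$$\Lambda_k(N)=\sup_{\text{codes of size }N}\log\frac ms,\qquad\Gamma_k(N)=\sup_{P:\ |\mathcal X_i|\le N\ \forall i}\big(\ell_0(P)-J(P)\big).$$
Both are nonnegative. Each tuple $a$ serves at most nine coordinates and $s\ge1$, so $\Lambda_k(N)$ is finite.

**Theorem 2** (Equivalence with codes). *For each $k$ there is a constant $c_k$ such that, for all $N\ge3$,*
$$\Gamma_k(2N)\ge\tfrac12\Lambda_k(N)-c_k,\qquad\Gamma_k(N)\le\Lambda_k(2N)+30\log\log N+c_k.$$

*Proof.* The proof is in Appendix B. For the first inequality, the queries of a code become the secrets. For the second, a measure with a large defect is turned into a code, so Lemma 4 applies unless a good code exists. ∎

**Corollary 2.** *For each $k\ge4$ there are sources with $H(X)\to\infty$, $J\le\log25$, $h^{\rm s}_0=0$ and*
$$\ell_0=H(Y)\ge c\,\frac{(\log H(X))^2}{\log\log H(X)},$$
*where $c>0$ is absolute. Hence no bound $\ell_0\le J+O(\log(H(X)+2))$ holds for $k\ge4$.*

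*Proof.* We use the matching-vector construction of [18]. By Grolmusz's theorem [17], as used in [18], for all large $d$ there are $m\ge\exp(c'\log^2d/\log\log d)$ pairs $u_y,v_y\in\mathbb Z_6^d$ with $\langle u_y,v_y\rangle=0$ and $\langle u_y,v_z\rangle\in\{1,3,4\}$ for $y\ne z$.

Let $\omega$ be a primitive sixth root of unity. Let $p(t)=\sum_{i=1}^4p_it^{i-1}$ vanish at $\omega,\omega^3,\omega^4$ and satisfy $p(1)=1$. Draw $Y\in[m]$ and $A\in\mathbb Z_6^d$ uniformly and independently, and put
$$X_i=\big(A+(i-1)u_Y,\ \langle A,v_Y\rangle\big),\qquad f_i(a,b)_z=\operatorname{Re}\big(p_i\,\omega^{\langle a,v_z\rangle-b}\big).$$
Then
$$\sum_{i=1}^4f_i(X_i)_z=\operatorname{Re}\big(\omega^{\langle A,v_z-v_Y\rangle}\,p(\omega^{\langle u_Y,v_z\rangle})\big)=\mathbf 1\{Y=z\}.$$
So $h_0^{\rm s}=0$ by (2). Since $P_{X_i|Y}\le6^{-d}$ on an alphabet of size at most $6^{d+1}$, we have $\mathbb Er_i\le6$ and $J\le\log25$. Finally, $H(X)=\Theta(d)$. For $k>4$, add constant secrets. ∎

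**Remark 2.** By Theorem 2, $\Gamma_3(N)=O(\log\log N)$ holds if and only if all three-query codes satisfy $m/s\le(\log N)^{O(1)}$.

Our last result shows that these obstructions have zero rate in memoryless sources. Let $\Pi_i=\mathbb E[\,\cdot\,|X_i^n]$ act on $L^2(P^n)$. Let $\Pi$ be the orthogonal projection onto the additive functions $\sum_if_i(X_i^n)$.

**Lemma 6.** *For fixed $P$, uniformly over all functions $b$,*
$$\|\Pi b\|_\infty\le e^{o(n)}\max_i\|\Pi_ib\|_\infty.$$

The proof is in Appendix C. The lemma says that exponentially small errors in all $k$ marginals can be removed together by a correction that is small at every point. It requires no assumption on the support of $P$.

**Theorem 3** (Capacity). *For every $k$, every source $P$ and every $\epsilon\ge0$, including $\epsilon=0$,*
$$\lim_{n\to\infty}\frac1nh^{\rm s}_{n\epsilon}(P^n)=\min\Big\{H(Y),\ \min_iH(Y|X_i)+\epsilon\Big\}.$$

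*Proof.* The converse follows from (1). For achievability, first let $\epsilon=0$. We begin with soft covering, as in [19], and then correct the marginals.

Put $I^*=\max_iI(X_i;Y)$ and fix $\beta>0$. Let $\mathcal E$ be the event that all $k$ information densities of the pairs $(X_i^n,Y^n)$ are at most $n(I^*+\beta)$. Then $P^n(\mathcal E)\to1$. Let $u=(y_1,\dots,y_m)$ be a list of $m=\lceil e^{n(I^*+4\beta)}\rceil$ independent samples from $P_Y^n$, and let $\nu$ be its law. Define
$$b_u=\mathbf 1_{\mathcal E}\left(\frac{|\{l:y_l=Y^n\}|}{mP_Y^n(Y^n)}-1\right).$$
Pointwise, $b_u\ge-1$ and $\mathbb E_\nu b_u=0$.

For a value $x$ of $X_i^n$, put $\zeta(y)=P^n(\mathcal E,Y^n=y\,|\,X_i^n=x)/P_Y^n(y)$. Then
$$(\Pi_ib_u)(x)=\frac1m\sum_l\zeta(y_l)-\mathbb E\zeta,\qquad0\le\zeta\le e^{n(I^*+\beta)},\qquad\mathbb E\zeta\le1.$$
By Bernstein's inequality, $|(\Pi_ib_u)(x)|>e^{-n\beta}$ has probability at most $2\exp(-e^{n\beta}/3)$. Call $u$ *good* if this happens for no $i$ and $x$. By a union bound, the bad lists have doubly exponentially small probability.

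Put $\phi_u=b_u-\Pi b_u$ for good $u$, and $\phi_u=0$ otherwise. Let $\bar\phi=\mathbb E_\nu\phi_u$. For every $u$ we have $\|b_u-\Pi b_u\|_\infty\le e^{O(n)}$, and these functions average to zero. Hence $\|\bar\phi\|_\infty\to0$. By Lemma 6 there is a sequence $\theta_n\to0$ such that $\|\Pi b_u\|_\infty+\|\bar\phi\|_\infty\le\theta_n$ for all good $u$. Define
$$P(u|x^n,y^n)=\nu(u)\left(1+\frac{(\phi_u-\bar\phi)(x^n,y^n)}{1+\theta_n}\right).$$
This is nonnegative and sums to one. Since $\Pi_i\phi_u=\Pi_i\bar\phi=0$, we get $P(u|x_i^n)=\nu(u)$. So the leakage is exactly zero.

If $u$ is good, $\mathcal E$ occurs and $y^n$ is not in $u$, then $b_u=-1$ and the bracket is at most $2\theta_n$. Thus $Y^n$ is in the list $U$ with probability tending to one. Fano's inequality for lists gives $H(Y^n|U)\le n(I^*+4\beta)+o(n)$. Let $\beta\to0$.

For $0<\epsilon<I^*$, use randomized response as in [6]: an independent coin releases $Y^n$ with probability $\epsilon/I^*$, and the output above otherwise. Each leakage is at most $n\epsilon$, and the equivocation is $n(I^*-\epsilon)+o(n)$. For $\epsilon\ge I^*$, release $Y^n$. ∎

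## IV. Comparison

We compare these results with earlier ones in three scenarios.

**Scenario 1.** Let all the secrets be equal. Then $I(X;Y)\le J\le I(X;Y)+1/e$, and we recover the problem of [2]–[7], whose bounds are not improved here. The term $\log(J+1)$ in (7) is the one already present in Lemma 1. The other logarithm is the additional worst-case cost of a second secret. Corollary 1 shows a further difference: the loss from the first-order term is $O(\log n)$ for one secret, but can have order $\sqrt n$ for two.

**Scenario 2.** Let $Y$ be a function of $X$. A mechanism with joint leakage at most $\epsilon$, as in [6]–[8], then has utility at most $\epsilon$. In this case $h_0^{\rm s}$ is the synergistic disclosure capacity of [9], and (1) with $\epsilon=0$ is [9, Proposition 2]. Theorem 3 shows that this upper bound is asymptotically achievable for every such source. Theorem 1 determines the one-shot value for two samples up to logarithmic terms. The general guarantee that follows from [9, Corollary 1.2] is $\ell_0\le\log\sum_i|\mathcal X_i|$.

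**Scenario 3.** Take the source of Example 1. With one copy and no leakage, the utility is zero. With leakage $0<\epsilon\le1$, Lemma 3 gives utility at least $\log(m\epsilon)-7$. With many copies and no leakage, Theorem 3 gives at least $\log(m/2)$ per copy in the limit. So either a small fixed leakage or joint processing recovers all but a bounded part of $H(Y)=\log m$.

## V. Conclusion

The Strong Functional Representation Lemma extends to two separately protected secrets, at the sharp cost of one more logarithm. For more secrets, the cost is controlled by approximate locally decodable codes, and it is superlogarithmic from four secrets on. For memoryless sources, exact privacy of all the secrets costs no more in rate than privacy of the one most informative about $Y$. The one-shot question for three secrets remains open.

## Appendix A

### Deriving the lower bound (8)

We combine two independent sources, each responsible for one logarithm.

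**The first source** is $(A_1,A_2,B)$ from Example 1. The density of $A_2$ relative to the uniform law is $2|a|/m$, where $|a|$ is the Hamming weight. This density has variance $1/m$, and the same holds for $A_1$. So for any RV $V$, the divergence $D_i(V)$ of $P_{A_i|V}$ from the uniform law has mean at most $I(A_i;V)+1/m$.

Subadditivity of entropy and Pinsker's inequality give $\|\mathbb E[A_i|V]-\frac12\mathbf 1\|^2\le D_i(V)/2$. Since $P_{B|V}=\mathbb E[A_2-A_1|V]$, we obtain $\|P_{B|V}\|^2\le D_1(V)+D_2(V)$. Using $H(q)\ge-\log\|q\|^2$,

$$H(B|V)\ge-\log\big(I(A_1;V)+I(A_2;V)+2/m\big). \tag{9}$$

**The second source** is a variant of the tightness example in [3]. Let $X'$ be uniform on $\mathbb Z_M$, and let $Y'=X'+W$. Here $W\in[M]$ is independent of $X'$, with $P_W(d)=1/(d\sigma)$ and $\sigma=\sum_{d\le M}1/d\ge\log M$. The functional $J'$ of this pair satisfies
$$J'\le\log M,\qquad J'\le\mathbb E\log(M/W)-\log\sigma+1/e.$$

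Fix a value of $V$ and let $q$ be the conditional law of $Y'$. Put $\rho(x)=\min_{d\in[M]}d/q(x+d)$. At most $\sum_ytq(y)=t$ values of $x$ have $\rho(x)\le t$. Hence
$$\frac1M\sum_x\sqrt{M/\rho(x)}\le M^{-1/2}\sum_{l\le M}l^{-1/2}\le2.$$
Apply the variational formula for divergence and average over $V$. This gives $\mathbb E\log(M/\rho(X'))\le2I(X';V)+\log4$. Since $\rho(X')\le W/q(Y')$,

$$H(Y'|V)\ge J'+\log\log M-2I(X';V)-2. \tag{10}$$

**The product.** Put $X_i=(X',A_i)$ and $Y=(Y',B)$. Then $J\le J'+\log5$ and $H(X)\le\log M+2m$.

Let $U$ be feasible with $\epsilon\le1/m$. By independence, $I(A_i;U,X')\le I(X_i;U)\le1/m$. So (9) gives $H(B|U,X')\ge\log(m/4)$. Consequently
$$I(X';U,B)=I(X';U)+I(X';B|U)\le1+\log4.$$
Apply (10) with $V=(U,B)$:
$$H(Y|U)=H(B|U)+H(Y'|U,B)\ge J'+\log\log M+\log m-4-3\log4.$$
Since $4+3\log4+\log5<10$, this proves (8). ∎

## Appendix B

### From a code to a source

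Take a code with parameters $N,m,s$. Put $d=\lceil s\rceil$ and $M=\lfloor\sqrt{m/d}\rfloor$. If $M=0$, then $m/s\le2$ and there is nothing to prove.

For $(y,l)\in[M]\times[d]$, choose independent uniform indices $z_{y,l}\in[m]$ and signs $\sigma_{y,l}$. These choices define a source as follows. Draw $(Y,R)$ uniformly from $[M]\times[d]$, draw $A\sim q_{z_{Y,R}}$, and put $X_i=(A_i,\sigma_{Y,R})$. Each secret has at most $2N$ values. We write $\mathbb E$ for expectation within the source, and $\bar{\mathbb E}$ when the choices are averaged as well.

**The functional $J$.** Let $\bar q_i$ be the average of the $i$th marginals $q_{z,i}$ over $z\in[m]$. Under $\bar{\mathbb E}$, the law of $A_i$ is $\bar q_i$. We have
$$P(X_i|Y)\le\frac1d\sum_lq_{z_{Y,l},i}(A_i).$$
The term $l=R$ is at most $s/N$, and every other term has conditional mean $\bar q_i(A_i)$. Therefore
$$\bar{\mathbb E}\,\frac{P(X_i|Y)}{\bar q_i(A_i)}\le\frac sd+1\le2.$$
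Also $\mathbb E[\bar q_i(A_i)/\mu_i(X_i)]\le2$, by summing over the values of $X_i$. Cauchy–Schwarz gives $\bar{\mathbb E}\sqrt{r_i}\le2$. Hence $\bar{\mathbb E}J\le2\log(2k+1)$.

**The equivocation.** Define $W\in\mathbb R^M$ by
$$W_y=\sigma_{Y,R}\sum_l\sigma_{y,l}\,G_{z_{y,l}}(A).$$
For fixed choices, $W$ is an additive function of $X$. Write $W=\gamma e_Y+\Delta$, where $\gamma=G_{z_{Y,R}}(A)\in[1,3]$. The other indices and signs are independent of $A$, so
$$\bar{\mathbb E}\|\Delta\|^2\le9Md/m\le9/M.$$
If $U$ has zero leakage, (2) gives
$$\mathbb E[\gamma e_Y|U]=\mathbb E[\gamma e_Y]+\mathbb E\Delta-\mathbb E[\Delta|U].$$
The left side dominates $P_{Y|U}$ coordinatewise. Thus $\mathbb E\|P_{Y|U}\|\le3/\sqrt M+2\mathbb E\|\Delta\|$, and
$$\ell_0\ge-2\log\big(3/\sqrt M+2\mathbb E\|\Delta\|\big).$$
Jensen's inequality gives $\bar{\mathbb E}\ell_0\ge\log M-2\log9$. Since $M\ge\frac12\sqrt{m/(2s)}$, some choice satisfies $\ell_0-J\ge\frac12\log(m/s)-c_k$.

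### From a large defect to a code

Let $|\mathcal X_i|\le N$, put $L=\log N$, and let $Q$ be $\eta$-spread. By (6) and Cauchy–Schwarz,

$$\delta(Q)\le\sum_x\mathbb E\Big|\sum_z\xi_zQ(x,z)\Big|\le\sqrt{N^k\max_zQ(z)}\le\sqrt{N^k\eta}. \tag{11}$$

We claim that, for $N$ large enough in terms of $k$,

$$\delta(Q)\ge L^{-2}\quad\Longrightarrow\quad e^{\Lambda_k(2N)}\ge L^{-29}/\eta. \tag{12}$$

Given (12), take $C=L^{29}e^{\Lambda_k(2N)}$ in Lemma 4. We may use $\delta_j=\min\{L^{-2},(N^k2^{-j})^{1/2}\}$. Splitting the sum at $j=2k\log_2N$ shows that $\sum_jj\delta_j=O_k(1)$. Moreover $J\le\sum_iH(X_i)\le kL$. With (5), this gives the second inequality of Theorem 2. For bounded $N$, use $C=1$ and (11) alone. It remains to prove (12).

**Step 1: equal label masses.** The defect is subadditive in $Q$. By (11), the labels with $Q(z)\le N^{-k-2}$ contribute at most $1/N$. The other labels fall into $O_k(L)$ dyadic classes by mass. Restricting $Q$ to one class, we may assume that $p\le Q(z)\le2p$ for every label and that $\delta(Q)\ge\alpha:=L^{-4}$.

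**Step 2: linearization.** Let $v_\xi$ attain $\delta(Q,\xi)$. Comparison with $v=0$ gives $\int|v_\xi|\,dQ\le2$. In particular, $Q(x)|v_\xi(x)|\le2$ for every $x$. Define the additive vector function $G(x)=\mathbb E[v_\xi(x)\,\xi]$. By Jensen's inequality,

$$\int\big(1-|1-G_z(x)|\big)\,dQ\ge\alpha. \tag{13}$$

If $u$ is the unit vector along $G(x)$, then $\|G(x)\|=\mathbb E[v_\xi(x)\langle u,\xi\rangle]$. Hoeffding's inequality and Cauchy–Schwarz give
$$\mathbb E\big[|\langle u,\xi\rangle|\,\mathbf 1\{|\langle u,\xi\rangle|>L\}\big]\le\sqrt2\,e^{-L^2/4}.$$
Splitting at $|\langle u,\xi\rangle|=L$ and summing over $x$,

$$\int\|G\|\,dQ\le2L+3N^ke^{-L^2/4}\le3L. \tag{14}$$

By (13), the pairs with $\alpha/2\le G_z(x)\le2$ have mass at least $\alpha/2$. By (14), the pairs with $\|G(x)\|>12L/\alpha$ have mass at most $\alpha/4$. Discard the latter, select the heaviest of the $O(\log L)$ dyadic ranges of $G_z(x)$, and rescale $G$. We obtain a set $\mathcal A$ of pairs, of mass at least $\beta:=L^{-5}$, on which
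$$1\le G_z(x)\le2,\qquad\|G(x)\|\le24L^9.$$

**Step 3: reducing the norm.** Keep each label independently with probability $\rho=(24L^9)^{-2}$. Say that $(x,z)\in\mathcal A$ *survives* if $z$ is kept and the sum of $G_{z'}(x)^2$ over the other kept labels is at most $2$. By Markov's inequality, each pair survives with probability at least $\rho/2$.

Let $Q'$ be the restriction of $Q$ to the surviving pairs. Taking expectations shows that, for some outcome,
$$\sum_{z\text{ kept}}\big(Q'(z)-\beta Q(z)/4\big)\ge\rho\beta/4.$$
Each term is at most $2p$. So the number $m$ of labels with $Q'(z)\ge\beta p/4$ is at least $\rho\beta/(8p)$.

Restrict $G$ to these $m$ coordinates, and put $q_z(x)=Q'(x,z)/Q'(z)$. On the support of $q_z$ we have $G_z\ge1$ and $\|G\|^2\le6$. The marginals of $q_z$ are at most $4\eta\mu_i/(\beta p)$.

**Step 4: smoothness.** Replace each symbol $x_i$ by $\lceil N\mu_i(x_i)\rceil$ copies, and let the decoder pick a copy uniformly. This uses at most $2N$ symbols. The result is a code of size $2N$ and smoothness $s=8\eta/(\beta p)$. Therefore
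$$\frac ms\ge\frac{\rho\beta^2}{64\eta}\ge\frac{L^{-29}}\eta,$$
which is (12). ∎

## Appendix C

### The spectrum of a sum of tensor powers

**Lemma 7.** *Let $E_1,\dots,E_k$ be orthogonal projections on a finite-dimensional real Hilbert space, and put $M_n=\sum_iE_i^{\otimes n}$. Let $\Sigma$ be the closure of the set of all nonzero eigenvalues of all $M_n$, $n\ge0$. Then $\Sigma$ is a countable compact subset of $(0,k]$.*

*Proof.* We use induction on $k$. The case $k=1$ is immediate.

Let $\mathcal W$ be the intersection of the ranges, and let $E_i'$ be the restriction of $E_i$ to $\mathcal W^\perp$. Then $M_n$ is a direct sum of copies of the operators $\sum_i(E_i')^{\otimes d}$ with $0\le d\le n$. So we may assume $\mathcal W=0$. In that case $\sum_j(I-E_j)\succeq k\gamma I$ for some $\gamma>0$.

For $n\ge1$, put $\Pi_i=E_i^{\otimes n}$ and $B_j=\frac1n\sum_{t=1}^n(I-E_j)^{(t)}$, where the superscript denotes action on factor $t$. Then

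$$\|B_j\|\le1,\qquad B_j\Pi_j=0,\qquad\sum_jB_j\succeq k\gamma I,\qquad\|(I-\Pi_i)B_j\Pi_i\|\le n^{-1/2}. \tag{15}$$

To see the last bound, let $f=\Pi_if$. The vector $(I-\Pi_i)(I-E_j)^{(t)}f$ lies in the kernel of $E_i$ in factor $t$, and in its range in all other factors. These $n$ vectors are therefore orthogonal, and each has norm at most $\|f\|$.

Let $\Sigma'$ be the union of the $k$ sets obtained by omitting one projection. By induction, $\Sigma'$ is countable and compact, with minimum $\kappa>0$. Let $M_ng=\lambda g$ with $\|g\|=1$ and $\lambda>0$.

*Limit points.* By (15), some $j$ has $\|B_jg\|\ge\gamma$. Since $\Pi_jB_j=0$,
$$\|(M_n-\Pi_j-\lambda I)B_jg\|=\|(M_nB_j-B_jM_n)g\|\le2k/\sqrt n.$$
So $\lambda$ is within $2k/(\gamma\sqrt n)$ of $\Sigma'\cup\{0\}$. Each $M_n$ has finitely many eigenvalues. Hence every point of $\Sigma$ is an eigenvalue or belongs to $\Sigma'\cup\{0\}$, and $\Sigma$ is countable.

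*Distance from zero.* Put $f_i=\Pi_ig$. Then $\sum_if_i=\lambda g$ and $\sum_i\|f_i\|^2=\lambda$. By (15), some $j$ satisfies $\sum_i\langle f_i,B_jf_i\rangle\ge\gamma\lambda$. For $h=\sum_i\Pi_iB_jf_i$, we get
$$\langle g,h\rangle\ge\gamma\lambda,\qquad\|h\|\le\lambda+\sqrt{k\lambda/n}.$$
The term $i=j$ in $h$ vanishes, so $h$ lies in the range of $M_n-\Pi_j$. The projection $g'$ of $g$ onto this range satisfies $\kappa\|g'\|^2\le\langle g,(M_n-\Pi_j)g\rangle\le\lambda$. Hence
$$\gamma\lambda\le\langle g',h\rangle\le\sqrt{\lambda/\kappa}\,\big(\lambda+\sqrt{k\lambda/n}\big).$$
This says that $\sqrt\lambda\ge\gamma\sqrt\kappa-\sqrt{k/n}$. So $\lambda\ge\gamma^2\kappa/4$ for all large $n$, and $0\notin\Sigma$. ∎

### Proof of Lemma 6

Apply Lemma 7 to $E_i=\mathbb E[\,\cdot\,|X_i]$ on $L^2(P)$. The range of $M_n$ is the space of additive functions. Put $\kappa=\min\Sigma$ and $A=k/\kappa\ge1$, and fix $0<\theta<1$.

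We use the classical fact that a countable compact set has logarithmic capacity zero, in the following direct form. Enumerate $\Sigma$ as $a_1,a_2,\dots$, with repetitions if it is finite. The open sets $\{t:|1-t/a_l|<(\theta/A)^{2^l}\}$ cover $\Sigma$, so the first $R$ of them do for some $R$. The polynomial
$$p_0(t)=\prod_{l\le R}(1-t/a_l)^{2^{R-l}}$$
has degree $d=2^R-1$. Each linear factor has modulus at most $A$ on $\Sigma$. Therefore $|p_0|\le(\theta/A)^{2^R}A^d\le\theta^d$ on $\Sigma$.

Let $p_*$ be the smallest positive probability under $P$. Let $D$ be the least positive multiple of $d$ with $\theta^D\le p_*^{n/2}$. Write
$$p(t)=p_0(t)^{D/d}=\prod_{l\le D}(1-t/t_l)=1-tq(t),\qquad q(t)=\sum_{l\le D}\frac1{t_l}\prod_{l'<l}(1-t/t_{l'}).$$
As an operator on $L^\infty$, $M_n$ has norm at most $k$. So $q(M_n)$ has norm at most $D\kappa^{-1}(1+A)^D$ there. Now
$$\Pi b=q(M_n)M_nb+p(M_n)\Pi b.$$
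Since $\|f\|_\infty\le p_*^{-n/2}\|f\|_{L^2}$, the last term satisfies
$$\|p(M_n)\Pi b\|_\infty\le p_*^{-n/2}\theta^D\|\Pi b\|_{L^2}\le\kappa^{-1}\|M_nb\|_\infty.$$
Consequently
$$\|\Pi b\|_\infty\le A\big(1+D(1+A)^D\big)\max_i\|\Pi_ib\|_\infty,\qquad D\le d+\frac{n\log(1/p_*)}{2\log(1/\theta)}.$$
The constant $A$ does not depend on $\theta$, and $d$ does not depend on $n$. Letting $n\to\infty$ and then $\theta\to0$ shows that the best factor in this inequality is at most $e^{o(n)}$. ∎
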